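\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Witness-Free Proof of the Lingas--Persson Bound
for $(\min,+)$ Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Witness-Free Proof for $(\min,+)$ Matrix Products}
\institute{}
\maketitle

\begin{abstract}
Let $A$ and $B$ be $n\times n$ integer matrices. Suppose that every row
of $A$ comes split into at most $m_a$ subsequences and every column of
$B$ into at most $m_b$ subsequences, and that these are all
non-decreasing or all non-increasing. Lingas and Persson proved that the
$(\min,+)$ product of $A$ and $B$ can then be found in
$O(m_am_bn^{2.569})$ time, by calling an algorithm for extreme witnesses
of Boolean matrix products. We give a short direct proof that computes no
witnesses. We run the naive cubic algorithm in blocks of $\sqrt n$ indices
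and skip every block in which no new pair of subsequences appears. The
only result quoted in the proof is one bound on ordinary rectangular
matrix multiplication, and the time is $O(m_am_bn^{2.547})$.

Avoiding witnesses also lets us lower the dependence on $m_a$ and $m_b$.
Let $M$ be the larger and $m$ the smaller of the two. Under the same
assumptions we obtain $O(Mm^{0.547}n^{2.547})$ time. For the $(\min,+)$
convolution of two $n$-dimensional integer vectors, one given as $m_a$
non-decreasing and the other as $m_b$ non-increasing subsequences, we
obtain $\tilde O(m\sqrt M\,n^{1.5})$ time.
\end{abstract}

\section{Introduction}

\noindent
{\em $(\min,+)$ matrix product.}
Given $n\times n$ integer matrices $A=(a_{i,j})$ and $B=(b_{i,j})$, the
task is to find all the numbers $c_{i,j}=\min_k(a_{i,k}+b_{k,j})$. Trying
every $k$ takes $O(n^3)$ time. The problem is closely tied to all-pairs
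shortest paths, and its exponent was lowered only recently, to $2.9995$
for polynomially bounded entries \cite{AV26}. Much faster algorithms exist
for special inputs, such as matrices with small entries \cite{AGM97} and
monotone matrices with entries of size $O(n)$ \cite{CDXZ22}.

Lingas and Persson \cite{LP23} found a class that needs no bound on the
entries. Each row of $A$ is given as a union of at most $m_a$ subsequences
and each column of $B$ as a union of at most $m_b$ subsequences, all
monotone in the same direction. Their main theorem bounds the time by
$O(m_am_bn^{2.569})$. Its proof has three layers. The product is reduced
to $m_am_b$ instances of the minimum (or maximum) witness problem, which
asks for the first (or last) index contributing to each entry of a Boolean
matrix product. Each instance is solved by the algorithm of Czumaj, Kowaluk
and Lingas \cite{CKL07}. That algorithm in turn uses rectangular matrix
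multiplication, with a block length obtained by solving an equation in its
exponents. We know of no other proof of the theorem.

\smallskip\noindent
{\em Contributions on $(\min,+)$ matrix product.}
We prove the theorem directly from rectangular matrix multiplication
(Theorem~\ref{thm:main}). The witness problem, the reduction to it and the
equation for the block length all disappear. What is left is the naive
algorithm with one test for skipping a block, and a pigeonhole count of the
blocks that are not skipped.

The proof also gives two things that the reduction to witnesses does not.
First, the subsequences need not be monotone inside a block
(Remark~\ref{rem:weak}). Second, a small change lowers the dependence on
the number of subsequences (Theorem~\ref{thm:pieces}). For $m_a=m_b$, the
resulting bound is truly subcubic up to $m_a=n^{0.292}$, compared with
$n^{0.215}$ in \cite{LP23}. Table~\ref{tab:results} lists the bounds.

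The change from $2.569$ to $2.547$ is not a contribution of ours. It comes
from quoting Le Gall's bound \cite{LG12}, which would serve the earlier
proof equally well. Moreover, inserting the recent $O(n^{2.4998668})$-time
witness algorithm of Alman, Nogler and Vassilevska Williams \cite{ANV26}
into the reduction of \cite{LP23} gives a smaller exponent of $n$ than
ours, by far heavier means.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}\hline
problem and given subsequences & \cite{LP23} & this paper\\ \hline\hline
matrices, all in the same direction
 & $O(m_am_bn^{2.569})$ & $O(m_am_bn^{2.547})$\\
 & & $O(Mm^{0.547}n^{2.547})$\\ \hline
matrices, monotone in $A$, constant in $B$
 & $O(m_am_bn^{2.569})$ & $O(m_am_bn^{2.547})$\\ \hline
vectors, $a$ and $b$ in opposite directions
 & $\tilde O(m_am_bn^{1.5})$ & $\tilde O(m\sqrt M\,n^{1.5})$\\ \hline
\end{tabular}
\medskip
\caption{Running times for inputs given with decompositions into $m_a$ and
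$m_b$ subsequences. Here $M=\max\{m_a,m_b\}$ and $m=\min\{m_a,m_b\}$.}
\label{tab:results}
\end{table}

\smallskip\noindent
{\em $(\min,+)$ vector convolution.}
For integer vectors $a=(a_0,\dots,a_{n-1})$ and $b=(b_0,\dots,b_{n-1})$,
the task is to find $c_k=\min_\ell(a_\ell+b_{k-\ell})$ for
$k=0,\dots,2n-2$, where $\ell$ runs over the indices for which both terms
exist. Suppose that one vector is given as $m_a$ non-decreasing
subsequences and the other as $m_b$ non-increasing ones. Then
$\tilde O(m_am_bn^{1.5})$ time suffices, again by a reduction to extreme
witnesses \cite{LP23}. For entries in $\{0,\dots,O(n)\}$, Hajiaghayi, Mittal
and Seddighin \cite{HMS26} achieve expected time
$\tilde O(\sqrt{m_am_b}\,n^{1.5})$, whatever the directions.

\smallskip\noindent
{\em Contributions on $(\min,+)$ convolution.}
For the inputs considered in \cite{LP23}, that is, arbitrary integers and
opposite directions, we give a witness-free deterministic algorithm. It
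saves a factor of $\sqrt{\max\{m_a,m_b\}}$ (Theorem~\ref{thm:conv}).

\smallskip\noindent
{\em Techniques.}
Two ideas are borrowed. The fact that two non-decreasing subsequences have
their least sum at their first common index is the starting point of
\cite{LP23}. Testing blocks of indices by thin matrix products and then
scanning a block is the method of the witness algorithms in
\cite{KL05,CKL07}; blocks of length $\sqrt n$ are used for this in
\cite[Sect.~7]{U26}. Our step is to apply the test to the entries of the
$(\min,+)$ product themselves. The subsequences then serve only to decide
which blocks to skip, and we never locate a common index or minimize over a
pair of subsequences. The short pieces in Theorems \ref{thm:pieces}
and~\ref{thm:conv} follow the grouping used in \cite[Sect.~4]{LP23} for
vectors with few distinct values. Sparsity was exploited earlier for minimum
witnesses by Cohen and Yuster \cite{CY14}.

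\smallskip\noindent
{\em Paper organization.}
Section 2 fixes the notation and states the two facts that we quote.
Section 3 treats matrices and begins with the proof of the main theorem.
Section 4 treats vectors.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and $\tilde O$ hides polylogarithmic factors.
As in \cite{LP23}, time is measured on a unit-cost RAM whose words are long
enough to hold an address or an input integer. A decomposition of a sequence
is given by labelling each position with the number of its subsequence.
Subsequences may be empty. Since at most $n$ of them are non-empty, we
assume $m_a,m_b\le n$.

Let $\omega(1,\lambda,1)$ be the exponent of the number of arithmetic
operations needed to multiply an $n\times\lfloor n^\lambda\rfloor$ matrix by
an $\lfloor n^\lambda\rfloor\times n$ matrix.

\begin{fact}[Le Gall {\cite[Table 1]{LG12}}]\label{fact:mm}
$\omega(1,\frac12,1)\le 2.046681$. Hence, for $w\le\sqrt n$, the Boolean
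product of an $n\times w$ matrix and a $w\times n$ matrix can be computed in
$O(n^{2.047})$ time.
\end{fact}

The passage from arithmetic operations to time is the usual one. A fixed
bilinear identity over $\mathbb Q$ is applied recursively to depth
$O(\log n)$, so on $0$--$1$ inputs all numbers have $O(\log n)$ bits once
denominators are cleared. Recent preprints \cite{U26,ABZ26} show that
$\omega(1,\frac12,1)=2$. With this value, $0.547$ and $2.547$ can be replaced
throughout by $0.5+\epsilon$ and $2.5+\epsilon$ for any $\epsilon>0$. We do
not rely on it.

The second fact is needed only in Section 4. The Boolean convolution of
$0$--$1$ vectors $x$ and $y$ has $k$-th coordinate
$\bigvee_\ell (x_\ell\wedge y_{k-\ell})$.

\begin{fact}[\cite{FP74}]\label{fact:fft}
The Boolean convolution of two $n$-dimensional vectors can be computed in
$\tilde O(n)$ time.
\end{fact}

\section{$(\min,+)$ matrix product}

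Let $\alpha(i,k)\in[m_a]$ be the label of $a_{i,k}$ in row $i$ of $A$, and
let $\beta(k,j)\in[m_b]$ be the label of $b_{k,j}$ in column $j$ of $B$. For
an output position $(i,j)$, the {\em color} of an index $k$ is the pair
$(\alpha(i,k),\beta(k,j))$.

Cut $[n]$ into $O(\sqrt n)$ intervals of length at most $\sqrt n$, called
{\em blocks}. The algorithm in Fig.~\ref{fig:sweep} visits the blocks from
left to right. For each $(i,j)$, it scans a block only if the block contains
a color that has not been seen before. The following observation shows that
nothing is lost in this way.

\begin{figure}[t]
\begin{algorithmic}[1]
\REQUIRE $n\times n$ integer matrices $A$, $B$ with labels $\alpha$, $\beta$
that define non-decreasing subsequences.
\ENSURE the $(\min,+)$ product $(c_{i,j})$ of $A$ and $B$.
\STATE $c_{i,j}\gets+\infty$ and $S_{i,j}\gets\emptyset$ for all $i,j\in[n]$
\FOR{each block $K$, from left to right}
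\STATE for all $i,j\in[n]$, compute the set of colors
$T_{i,j}=\{(\alpha(i,k),\beta(k,j)) : k\in K\}$
\FOR{each $(i,j)$ with $T_{i,j}\not\subseteq S_{i,j}$}
\STATE $S_{i,j}\gets S_{i,j}\cup T_{i,j}$
\STATE $c_{i,j}\gets\min\{c_{i,j},\ \min_{k\in K}(a_{i,k}+b_{k,j})\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{The naive algorithm with skipping. The set $S_{i,j}$ holds the
colors seen so far, and line 6 is the scan of the block $K$.}
\label{fig:sweep}
\end{figure}

\begin{remark}\label{rem:first}
Let all subsequences be non-decreasing, and let $k$ be the smallest index
that minimizes $a_{i,k}+b_{k,j}$. Then $k$ is the first index of its color
for $(i,j)$. Indeed, an index $k'<k$ of the same color would satisfy
$a_{i,k'}\le a_{i,k}$ and $b_{k',j}\le b_{k,j}$, so it would be a smaller
minimizer.
\end{remark}

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be $n\times n$ integer matrices, given with a decomposition
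of each row of $A$ into at most $m_a$ subsequences and of each column of $B$
into at most $m_b$ subsequences. If the subsequences are all non-decreasing
or all non-increasing, then the $(\min,+)$ product of $A$ and $B$ can be
computed in $O(m_am_bn^{2.547})$ time, and hence in $O(m_am_bn^{2.569})$
time.
\end{theorem}

\begin{proof}
Reversing the order of the index $k$ in both matrices preserves the product,
so assume that the subsequences are non-decreasing. Run the algorithm in
Fig.~\ref{fig:sweep}. By Remark~\ref{rem:first}, the block containing the
smallest minimizer for $(i,j)$ brings a new color and is scanned. Thus
$c_{i,j}$ is correct.

Every scan for $(i,j)$ enlarges $S_{i,j}\subseteq[m_a]\times[m_b]$. So there
are at most $m_am_bn^2$ scans in all, and they take $O(m_am_bn^{2.5})$ time.

In line 3, a color $(p,q)$ belongs to $T_{i,j}$ exactly when
\[
\bigvee_{k\in K}\bigl([\alpha(i,k)=p]\wedge[\beta(k,j)=q]\bigr)=1 .
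\]
For fixed $(p,q)$, this is the $(i,j)$ entry of the Boolean product of an
$n\times|K|$ matrix and a $|K|\times n$ matrix. By Fact~\ref{fact:mm}, line 3
takes $O(m_am_bn^{2.047})$ time per block. This also covers lines 4 and 5,
with the sets stored as bit arrays. Summing over the $O(\sqrt n)$ blocks
gives the bound.
\qed
\end{proof}

\noindent
{\em Example 1.}
Take $n=9$, $m_a=m_b=2$, and the following row and column. A color $(p,q)$
is written $pq$.
\[
\begin{array}{l|ccc|ccc|ccc}
a_{i,k}      & 7&2&8 & 8&3&9 & 4&9&5\\
b_{k,j}      & 1&6&7 & 2&7&8 & 2&3&9\\ \hline
\text{color} & \,11\,&\,22\,&\,12\, & \,11\,&\,22\,&\,12\, & \,21\,&\,11\,&\,22\,
\end{array}
\]
The first block is scanned and gives the value $8$. The second block repeats
the same three colors and is skipped. The third contains the new color $21$,
and its scan gives $c_{i,j}=6$.

\begin{remark}\label{rem:weak}
The proof of Theorem~\ref{thm:main} uses Remark~\ref{rem:first} only for
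indices $k'$ in blocks to the left of the block of $k$. So the algorithm
remains correct if the order within a subsequence is required only between
entries that lie in different blocks. For such inputs, two subsequences need
not have their least sum at their first common index, and a minimum witness
does not determine that sum.
\end{remark}

The second matrix theorem of \cite{LP23} follows by running the algorithm
twice.

\begin{corollary}
Suppose that each row of $A$ is given with a decomposition into at most $m_a$
monotone subsequences, of arbitrary directions, and that each column of $B$
has at most $m_b$ distinct values. Then the $(\min,+)$ product can be computed
in $O(m_am_bn^{2.547})$ time. The same holds with the roles of the rows of
$A$ and the columns of $B$ exchanged.
\end{corollary}

\begin{proof}
Sort each column of $B$ and label its entries by their values. On the indices
of one color, $a_{i,k}+b_{k,j}$ is then monotone in $k$, so some minimizer is
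the first or the last index of its color. Run the algorithm once from left to
right and once from right to left, and take the entrywise minimum. The time
analysis did not use monotonicity. The last claim follows by transposition.
\qed
\end{proof}

When a new color $(p,q)$ appears, it is enough to scan the indices with row
label $p$. Cutting the subsequences into short pieces makes this scan cheap,
so that longer blocks can be used.

\begin{theorem}\label{thm:pieces}
Under the assumptions of Theorem~\ref{thm:main}, the $(\min,+)$ product can be
computed in $O(Mm^{0.547}n^{2.547})$ time, where $M=\max\{m_a,m_b\}$ and
$m=\min\{m_a,m_b\}$.
\end{theorem}

\begin{proof}
By reversal and transposition, assume that the subsequences are
non-decreasing and that $m_a\ge m_b$. Put $N=nm_b$,
$w=\lfloor\sqrt N\rfloor\le n$ and $s=\lceil w/m_a\rceil$. Cut $[n]$ into
$O(\sqrt{n/m_b})$ blocks of length at most $w$. Inside each block, cut the
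indices of each subsequence of each row, from left to right, into {\em pieces}
of $s$ indices, the last piece possibly shorter. A row has at most
$m_a+w/s\le 2m_a$ pieces in a block.

Say that a piece {\em meets} a subsequence of a column if they share an index.
For one block, all these incidences are given by a Boolean product with at
most $2nm_a$ rows (the pieces), $N$ columns (the subsequences of the columns
of $B$) and inner dimension at most $w$. It splits into $O(m_a/m_b)$ products
covered by Fact~\ref{fact:mm} with $N$ in place of $n$. Over all blocks, the
time is
\[
O\Bigl(\sqrt{n/m_b}\cdot\frac{m_a}{m_b}\cdot N^{2.047}\Bigr)
=O(m_am_b^{0.547}n^{2.547}).
\]

For all $i,j,p,q$, select the leftmost piece of subsequence $p$ of row $i$
that meets subsequence $q$ of column $j$, if there is one. One pass over the
products finds these pieces. Output as $c_{i,j}$ the least sum
$a_{i,k}+b_{k,j}$ over all $k$ in the pieces selected for $(i,j)$. By
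Remark~\ref{rem:first}, the smallest minimizer lies in the piece selected for
its color, so the output is correct. Since $m_b\le m_a$ and $m_b\le n$, these
scans take time
\[
O(n^2m_am_bs)=O(n^2m_bw+n^2m_am_b)=O(m_am_b^{0.5}n^{2.5}).
\]
\qed
\end{proof}

We close the section by explaining why the proof quotes a result on fast
matrix multiplication. The same construction for vectors appears in
\cite[Remark~3.2]{HMS26}.

\begin{remark}
Given Boolean $n\times n$ matrices $X$ and $Y$, put $a_{i,k}=k$ if
$X_{i,k}=1$ and $b_{k,j}=0$ if $Y_{k,j}=1$, and set all other entries to
$n+1$. Each row of $A$ and each column of $B$ consists of two non-decreasing
subsequences. Moreover, $c_{i,j}\le n$ exactly when $X_{i,k}=Y_{k,j}=1$ for
some $k$, and then $c_{i,j}$ is the least such $k$. Thus every proof of the
bound in \cite{LP23} yields an $O(n^{2.569})$-time algorithm for Boolean
matrix multiplication, and even for minimum witnesses.
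\end{remark}

\section{$(\min,+)$ convolution}

For vectors the method of Theorem~\ref{thm:pieces} needs no blocks, since one
convolution tests a piece against a subsequence for all outputs at once. For
an output position $k$, the color of $\ell$ is the pair formed by the labels
of $a_\ell$ and $b_{k-\ell}$.

\begin{remark}\label{rem:conv}
Let the subsequences of $a$ be non-decreasing and those of $b$ non-increasing.
If $\ell'<\ell$ have the same color for $k$, then $a_{\ell'}\le a_\ell$ and,
as $k-\ell'>k-\ell$, also $b_{k-\ell'}\le b_{k-\ell}$. Hence the smallest
minimizer of $a_\ell+b_{k-\ell}$ is the first index of its color.
\end{remark}

\begin{theorem}\label{thm:conv}
Let $a$ and $b$ be $n$-dimensional integer vectors, given with decompositions
into at most $m_a$ and $m_b$ subsequences, respectively. Suppose that the
subsequences of one vector are all non-decreasing and those of the other all
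non-increasing. Then the $(\min,+)$ convolution of $a$ and $b$ can be computed
in $\tilde O(m\sqrt M\,n^{1.5})$ time, where $M=\max\{m_a,m_b\}$ and
$m=\min\{m_a,m_b\}$.
\end{theorem}

\begin{proof}
Exchanging the vectors preserves the convolution, and reversing both reverses
it. So assume that $m_a\ge m_b$ and that the subsequences of $a$ are
non-decreasing. Cut each subsequence of $a$, from left to right, into pieces
of $s=\lceil\sqrt{n/m_a}\,\rceil$ indices, the last piece possibly shorter.
There are at most $m_a+n/s\le2\sqrt{nm_a}$ pieces. Compute the Boolean
convolution of the characteristic vector of each piece with that of each
subsequence of $b$. By Fact~\ref{fact:fft}, this takes
$\tilde O(m_b\sqrt{m_a}\,n^{1.5})$ time.

For all $k,p,q$, select the leftmost piece of subsequence $p$ of $a$ whose
convolution with subsequence $q$ of $b$ is non-zero at $k$, if there is one.
One pass over the convolutions finds these pieces. Output as $c_k$ the least
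sum $a_\ell+b_{k-\ell}$ over all $\ell$ in the pieces selected for $k$ with
$0\le k-\ell<n$. By Remark~\ref{rem:conv}, the smallest minimizer is among
these indices. The scans take $O(nm_am_bs)=O(m_b\sqrt{m_a}\,n^{1.5})$ time.
\qed
\end{proof}

\end{document}
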